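# Linear-Time Screening of Interactions of Any Order among Dependent Continuous Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Procedures that screen for interactions usually assume main effects, marginal association with the response, or an independent or Gaussian design. Otherwise one searches through the $p^d$ products of $d$ predictors. We show that these assumptions can be removed when the predictors are continuous and satisfy a positivity condition, which allows strong dependence and infinite means. We consider a linear interaction model of fixed order $d$ with at most $s$ active predictors and non-negligible leading coefficients. The active predictors have bounded densities and tails decaying at least like some power. The characteristic function of the error has no zeros and decays no faster than a normal one. A tail covering procedure then recovers the active set exactly from $n\ge C\log p$ observations in $Cnp$ operations. The factor $C$ is exponential in a power of $s$ and the regularity constant, so the result is theoretical. We prove that such a factor is unavoidable for statistical query algorithms: for $s=o(\log^3p)$, they need $p^{d-o(1)}$ queries unless their accuracy is exponentially fine in $s^{1/3}$, even for designs within a factor two of independence. We extend the recovery result to polynomial models with unbounded predictors and to responses from a known family with identifiable mixtures.

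*Keywords:* Heavy Tails; Interaction Pursuit; Maximum Principle; Sure Independence Screening.

## 1. INTRODUCTION

Many responses in genetics and imaging depend on a few of a very large number $p$ of measurements, and depend on them through products. A model of order $d$ has about $p^d$ terms, so fitting all of them is out of reach. Sure independence screening (SIS; Fan and Lv, 2008) examines one predictor at a time, at a cost linear in $p$. The difficulty is that an interaction may leave no trace on any single predictor. A product of $d$ random signs is independent of any $d-1$ of its factors, and statistical query algorithms need of order $p^d$ queries to locate it (Kearns, 1998; Blum et al., 1994).

Existing guarantees exclude this difficulty by assumption. Hao and Zhang (2014) assume heredity, so that interacting predictors have main effects. Fan et al. (2016) assume that the squared response is correlated with each squared interacting predictor. Pan et al. (2019) treat interactions up to order four by Ball correlation (BCor-SIS), which needs no moments, and add an iterative version for collinear predictors. Their interaction theorem assumes a marginal signal for every active predictor, and their analysis of the iteration assumes joint normality. Other results use the form of the design. Andoni et al. (2014) learn sparse polynomials of independent predictors. Andoni et al. (2019) learn one noiseless monomial, and Chen and Meka (2020) a noiseless low-rank polynomial, of Gaussian predictors. Kalai et al. (2009) avoid the difficulty by randomly perturbing a product distribution.

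Table 1 lists these restrictions. Our aim is to determine whether the goal of Pan et al. (2019) can be reached without assuming the signal: can interactions of any order among dependent, heavy-tailed predictors be found in time linear in $p$?

**Table 1.** Main restrictions in guarantees for interaction models.

| Method | Restriction | Order | Cost in $p$ |
|---|---|---|---|
| Lasso on all products | restricted eigenvalues, moments | $d$ | at least $p^d$ |
| Hao and Zhang (2014) | heredity | 2 | linear |
| Fan et al. (2016) | marginal signal | 2 | linear |
| Pan et al. (2019) | marginal signal | 4 | linear |
| Andoni et al. (2014) | independent predictors | $d$ | polynomial |
| Chen and Meka (2020) | Gaussian predictors, $n\gtrsim p$ | $d$ | about $p^3$ |
| This paper | continuity, positivity, slowly growing $s$ | $d$ | linear |

We answer this question with a tail covering procedure, TC-SIS. It has four properties under the conditions of Section 2.3. i) For fixed sparsity and regularity, it recovers the active set exactly from $O(\log p)$ observations in $O(p\log p)$ operations. ii) It needs no heredity, no marginal signal and no model for the design. iii) The predictors and the error may have infinite means. iv) Its exponential dependence on a power of the sparsity is necessary in the statistical query model. To our knowledge, no earlier procedure has properties i)–iii) together.

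Several ingredients have precedents. Chen and Meka (2020) also use extreme responses and condition on directions already found, relying on Gaussian structure. Greedy covering as a way to find relevant variables goes back to Haussler (1988), the reweighting is that of Littlestone and Warmuth (1994), and the removal of the error is Fourier deconvolution (Stefanski and Carroll, 1990). What is new is a maximum principle that replaces the design assumption, and a covering argument that separates active predictors from their inactive correlates.

Section 2 presents the procedure and its theory. Section 3 gives two extensions, Section 4 the lower bound, and Section 5 a discussion. Proofs are in the Appendix.

## 2. METHODOLOGIES

### 2.1 A Review of the Linear Interaction Model

We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\ldots,X_p)^T$, $p\ge2$, and

$$
Y=f(X)+\varepsilon,\qquad f(x)=\sum_{\alpha\subset\{1,\ldots,p\},\ |\alpha|\le d}\beta_\alpha\prod_{j\in\alpha}x_j. \tag{1}
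$$

The error $\varepsilon$ is independent of $X$. The active set $\mathcal A$ consists of the indices that appear in a nonzero term. A nonconstant, nonzero term is *maximal* if it divides no other nonzero term.

The function $f$ is affine in each coordinate. Unless it is constant, its maximum over a box strictly exceeds its maximum over a smaller box in the interior. Hence some values of $f(X)$ can occur only when an active predictor is in one of its tails, whatever the dependence among the predictors. For random signs this says nothing, since all the mass is at the corners. For continuous predictors the tails can be given small probability, and the statement becomes informative.

### 2.2 Tail Covering Screening Procedure

Let $\eta,m,k,\Lambda,M,R,\tau$ be tuning parameters, $s$ an upper bound on $|\mathcal A|$, and $\mathbb P_n$ the sample average.

For each $j$, divide the real line into $m$ intervals, called cells, whose numbers of observations of $X_j$ differ by at most one. Let $B_j$ be the interval left after deleting the first and last $\lfloor\eta m\rfloor$ cells, and put $T_j=I(X_j\notin B_j)$. For an index set $U$, let $\mathcal C(U)$ be the partition formed by the products of cells of $X_j$, $j\in U$. Define response scores $Z_l=\exp(ilY/\Lambda)$ for $0\le l\le k$, and the finite family

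$$
\mathcal G=\Big\{\operatorname{Re}\sum_{l=0}^k\gamma_lZ_l:\ \gamma_l\in M^{-1}(\mathbb Z+i\mathbb Z),\ |\gamma_l|\le M\Big\}.
$$

**Algorithm 1 (TC-SIS)**

*Step 1 (covering).* Given $U$, do the following for each $C\in\mathcal C(U)$ and $G\in\mathcal G$. Set $w_0=I_C$. For $r=1,\ldots,R$, choose

$$
j_r\in\arg\max_{j\notin U}\mathbb P_n(Gw_{r-1}T_j),\qquad w_r=w_{r-1}(1-T_{j_r}/2).
$$

Repetitions are allowed. Let $\mathcal L(U)$ collect all indices chosen in these runs.

*Step 2 (iteration).* Put $\mathcal U_0=\{\emptyset\}$ and $\mathcal U_{t+1}=\{U\cup\{j\}:U\in\mathcal U_t,\ j\in\mathcal L(U)\}$ for $t<s$. Let $\mathcal U=\bigcup_{t\le s}\mathcal U_t$.

*Step 3 (pruning).* For $U\in\mathcal U$ compute, with $0/0=0$,

$$
\widehat V(U)=\sum_{C\in\mathcal C(U)}\frac{\min\{|\mathbb P_n(Z_1I_C)|,\ \mathbb P_nI_C\}^2}{\mathbb P_nI_C}.
$$

Return a smallest $\widehat{\mathcal A}\in\mathcal U$ with $\widehat V(\widehat{\mathcal A})\ge\max_{\mathcal U}\widehat V-\tau$.

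For a suitable $G$, the observations with exceptional values of $f$ are covered by the tails of at most $s$ active predictors. Each greedy choice therefore removes a fraction of about $1/(2s)$ of their weight. The tails of inactive predictors cannot keep up this rate, so an active predictor is eventually chosen.

### 2.3 Theoretical Properties

Let $P$ be the law of $X$. Let $Q$ be the law obtained by making the active predictors independent of each other and of the inactive ones, while keeping their marginal laws and the joint law of the inactive ones. Fix $a>0$ and $K\ge2$. We use four conditions.

**(C1)** $|\mathcal A|\le s$, all coefficients satisfy $|\beta_\alpha|\le K$, and maximal terms satisfy $|\beta_\alpha|\ge1/K$.

**(C2)** Every $X_j$ has a continuous distribution. For $j\in\mathcal A$, it has a density bounded by $K$, and $P(|X_j|>t)\le Kt^{-a}$ for $t>0$.

**(C3)** (Positivity.) $P(A)\ge\{Q(A)/2\}^K$ for every Borel set $A$.

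**(C4)** $|E\exp(i\omega\varepsilon)|\ge\exp\{-K(1+\omega^2)\}$ for all real $\omega$.

Condition (C2) allows Cauchy predictors. Condition (C4) holds, for some $K$, for normal, Student, Cauchy, Laplace and logistic errors and for $\varepsilon=0$. Condition (C3) says that a combination of values that is possible for each active predictor separately remains possible jointly. It does not restrict the dependence among the inactive predictors.

**Proposition 1.** *Condition (C3) holds in each of the following cases.*

*(i) Given the inactive predictors, the active ones have a density at least $e^{-K/2}$ times the product of their marginal densities.*

*(ii) $X$ has a Gaussian copula whose correlation matrix has smallest eigenvalue at least $1/K_0$, and $K\ge5K_0s$.*

The first consequence of the maximum principle is that no interaction is invisible.

**Proposition 2.** *Under (1) and (C1)–(C4), if $\mathcal A\neq\emptyset$, then $Y$ and $X_j$ are dependent for at least one $j\in\mathcal A$.*

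Marginal screening is still insufficient. Let $(X_1,X_2)$ be standard normal with correlation $\rho$, and let $X_3$ be an independent normal variable. Then $(X_1-\rho X_2)X_3+\varepsilon$ is independent of $X_2$. Moreover, inactive predictors may be more strongly associated with $Y$ than active ones. TC-SIS overcomes both problems.

**Theorem 1.** (*Strong screening consistency in linear time*) *Assume (1) and (C1)–(C4), and choose the tuning parameters as in Section 2.4. There is a constant $c$, depending only on $d$ and $a$, such that with $C_*=\exp\{(Ks)^c\}$,*

$$
\mathbb P(\widehat{\mathcal A}\ne\mathcal A)\le\exp(-n/C_*)\qquad\text{whenever } n\ge C_*\log p .
$$

*Algorithm 1 uses at most $C_*np$ arithmetic operations, comparisons and trigonometric evaluations.*

For fixed $K$ and $s$, exact recovery thus holds whenever $\log p=o(n)$. By Fano's inequality, order $\log p$ observations are already needed for one main effect with normal error. The algorithm uses only the ranks of each predictor. The theorem therefore also holds when (1) and (C2) apply to unknown strictly increasing transformations of the predictors.

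**Remark 1.** Neither continuity nor positivity can be dropped from Proposition 2. Let $f=X_1\cdots X_d$ with $d\ge 2$, where the signs are fair, independent, and independent of the magnitudes. If $|f|=1$ almost surely, then $Y$ is independent of any $d-1$ predictors. This occurs for binary predictors, and also for lognormal magnitudes whose product is one.

### 2.4 Tuning Parameter Selection

The tuning requires $d,a,K,s$, but neither the design nor the error law. Let $\Lambda=\lceil(Ks)^{c_0}\rceil$, where $c_0=c_0(d,a)$ is sufficiently large, and set

$$
\eta=\frac1{32s},\quad \tau=e^{-3\Lambda^2},\quad m=\lceil e^{\Lambda^3}\rceil,\quad R=\Lambda^6,\quad k=\Lambda^{14},\quad M=\lceil e^{\Lambda^{28}}\rceil .
$$

These values are chosen to make the proof easy to check and are not intended for data analysis.

## 3. EXTENSIONS

### 3.1 Polynomial Models

A general polynomial can attain its extremes inside a box. On an unbounded range, however, its growth replaces the maximum principle. We add one condition, which normal and Student marginals satisfy.

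**(P1)** For $j\in\mathcal A$, the density of $X_j$ is at least $\exp\{-K(1+x^2)\}$ at every real $x$.

**Theorem 2.** *Under (C1)–(C4) and (P1), Theorem 1 holds for every polynomial $f$ of total degree at most $d$.*

### 3.2 Survival, Count and Other Responses

Let $Y$ take values in any measurable space, with conditional law $\mathcal K(f(X),\cdot)$ given $X$. The family $\mathcal K$ is known and satisfies the following condition.

**(G1)** The map $z\mapsto\mathcal K(z,\cdot)$ is continuous in total variation, and distinct probability measures $\mu$ on $\mathbb R$ give distinct mixtures $\int\mathcal K(z,\cdot)\mu(dz)$.

**Theorem 3.** *Assume (C1)–(C3) and (G1). Let $f$ be as in (1), or let it be a polynomial of degree at most $d$ with (P1) in force. There are bounded functions $Z_l$ of $Y$ and a constant $C_*$, depending only on $d,a,K,s,\mathcal K$, with the following property. Algorithm 1 with these scores satisfies the conclusions of Theorem 1, counting the evaluation of a score as one operation.*

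Condition (G1) holds for Poisson responses with mean $e^z$. It also holds for proportional hazards models with a known continuous baseline hazard and independent censoring of known law, provided that failures are observed with positive probability. In both cases the mixture determines the Laplace transform of $e^z$ on an interval. The condition fails for binary responses, as it should: the sign of a product of independent symmetric predictors is again a product of random signs.

## 4. A COMPUTATIONAL LOWER BOUND

A statistical query algorithm with tolerance $\delta$ adaptively chooses functions $\psi(X,Y)\in[-1,1]$, and receives for each an arbitrary number within $\delta$ of $E\psi$ (Kearns, 1998). Such accuracy corresponds to a sample of size about $\delta^{-2}$. Given the marginal quantiles, Algorithm 1 is of this type, with $\exp\{(Ks)^{O(1)}\}\,p$ queries and tolerance $\exp\{-(Ks)^{O(1)}\}$.

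**Theorem 4.** *For each $d\ge2$ there are $c_1>0$ and $s_0$ such that the following holds for $p\ge s\ge s_0$ with $s$ a multiple of $d$. There is a family of models (1) in which*

- *$f$ is a sum of $s/d$ products of $d$ predictors, on disjoint blocks, and $\varepsilon\sim N(0,1)$;*
- *each $X_j$ is uniform on $[-1,1]$, and the density of $X$ relative to the uniform law on $[-1,1]^p$ lies in $[1/2,2]$.*

*Consider any algorithm with tolerance at least $\exp(-c_1s^{1/3})$ that makes at most $p^d\exp(-20c_1s^{1/3})$ queries. For some model in the family and some valid answers, with probability at least $1/2$ its output either omits an active predictor or has more than $p/4$ elements.*

These models satisfy (C1)–(C4) with $K=2$. Hence, for $s=o(\log^3p)$, a statistical query algorithm must either make essentially as many queries as exhaustive search or use accuracy exponentially fine in $s^{1/3}$.

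## 5. DISCUSSION

For continuous predictors under positivity, the order of an interaction need not appear in the exponent of $p$. The cost moves to a factor that depends on the sparsity, and Theorem 4 shows that this factor cannot be polynomial in the statistical query model.

Several questions remain. The exponents of $s$ in Theorems 1 and 4 are far apart, and Theorem 4 does not cover algorithms outside the statistical query model. Theorem 3 needs a known response family and gives no explicit constant. Finally, we report no numerical study. Whether Step 1 with a few simple scores is useful at realistic sample sizes is open.

## APPENDIX: PROOFS

In A.1–A.4, constants in $O(\cdot)$ depend only on $d$ and $a$. Since $Ks\ge2$, a large $c_0$ makes $\Lambda$ exceed any given quantity of order $(Ks)^{O(1)}$. In particular, $Ks\le\Lambda$.

For $t\ge1$, put $L(t)=dK(s+1)^dt^d$. On $[-t,t]^{\mathcal A}$, this bounds both $|f|$ and its Lipschitz constant in the maximum norm. Put $\kappa=e^{-R}$ and $\varphi_l=E\exp(il\varepsilon/\Lambda)$. Population expectations treat data-dependent cells and indices as fixed.

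### A.1 Three Lemmas

**Lemma 1.** (*Maximum principle*) *Assume the conditions of Theorem 1 or 2, and let $U\subsetneq\mathcal A$. For $j\in\mathcal A\setminus U$, let $B_j$ be an interval such that $X_j$ falls on each side of it with probability in $[\eta/2,2\eta]$. Then there are a number $\ell$ and intervals $I_j$, $j\in\mathcal A$, with $P(X_j\in I_j)\ge e^{-\Lambda}$, such that*

$$
|f-\ell|\le1/\Lambda\quad\text{on }\prod_{j\in\mathcal A}I_j, \tag{A1}
$$

$$
4/\Lambda\le|f-\ell|\le\Lambda\quad\text{on }\prod_{j\in U}I_j\times\prod_{j\in\mathcal A\setminus U}B_j. \tag{A2}
$$

*Proof.* Let $D=(16K/\eta)^{1/a}$. Then $P(|X_j|>D)\le\eta/16$ for $j\in\mathcal A$, and $B_j\subset[-D,D]$.

*Model (1).* Put $h=1/\{\Lambda L(D+1)\}$ and $\Delta=\eta/(4K)$. Let $F_j$ be the distribution function of $X_j$. The set $\{\eta/8\le F_j\le\eta/4\}$ lies in $[-D,D]$ and has probability $\eta/8$. Cover $[-D,D]$ by at most $3D/h$ intervals of length $h$. One of them carries at least its share of this probability, so the set contains a point $z_j^-$ with

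$$
P(|X_j-z_j^-|\le h)\ge\eta h/(24D)\ge e^{-\Lambda}.
$$

Choose $z_j^+$ in the upper tail in the same way. The density bound gives $z_j^+-z_j^-\ge2\Delta$. For $j\notin U$, it also shows that the $\Delta$-neighborhood of $B_j$ lies in $[z_j^-,z_j^+]$.

Among the sets $\alpha\setminus U$ with $\beta_\alpha\ne0$, take an inclusion-maximal one, $\alpha'$. It is nonempty, and the mixed derivative $\partial^{\alpha'}f$ depends only on $x_U$. Take a maximal term $\alpha\supset\alpha'$. Then $\alpha\setminus U=\alpha'$ and $\partial^\alpha f\equiv\beta_\alpha$.

The alternating sum of $\partial^{\alpha'}f$ over the choices $x_j=z_j^\pm$, $j\in\alpha\cap U$, equals $\beta_\alpha\prod_{j\in\alpha\cap U}(z_j^+-z_j^-)$. Hence some $x_U^*\in\prod_{j\in U}\{z_j^-,z_j^+\}$ satisfies

$$
|\partial^{\alpha'}f(x_U^*)|\ge\Delta^{|\alpha\cap U|}/K .
$$

Let $\ell$ be the maximum of $f(x_U^*,\cdot)$ over $\prod_{j\in\mathcal A\setminus U}[z_j^-,z_j^+]$. It is attained at a vertex, which completes $x_U^*$ to a point $x^*$. Fix $x\in\prod_{j\in\mathcal A\setminus U}B_j$, and let $\xi$ have independent fair signs on $\alpha'$ and zeros elsewhere. The variable $\ell-f(x_U^*,x+\Delta\xi)$ is nonnegative, with mean $\ell-f(x_U^*,x)$. Therefore

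$$
\ell-f(x_U^*,x)\ge\Big|E\Big[\{\ell-f(x_U^*,x+\Delta\xi)\}\prod_{j\in\alpha'}\xi_j\Big]\Big|
=\Delta^{|\alpha'|}|\partial^{\alpha'}f(x_U^*)|\ge\frac{\Delta^d}{K}\ge\frac5\Lambda .
$$

Take $I_j=[x_j^*-h,x_j^*+h]$. Moving within these intervals changes $f$ by at most $1/\Lambda$, and $2L(D+1)\le\Lambda$. This proves (A1) and (A2).

*Polynomial model.* Take $j_0\in\mathcal A\setminus U$ and a maximal term containing $x_{j_0}$. By equivalence of norms, there is $c_d\in(0,1]$ such that a polynomial of degree at most $d$ in at most $d$ variables has supremum norm on the cube $[-1,1]^d$ at least $c_d$ times any of its absolute coefficients.

Set the variables outside the chosen term to zero, and rescale $x_{j_0}$ by $t=K\{L(D+1)+1\}/c_d$. We obtain a point $x^*$ with $|x_{j_0}^*|\le t$, all other coordinates in $[-1,1]$, and $|f(x^*)|\ge L(D+1)+1$.

Put $\ell=f(x^*)$, $h=1/\{\Lambda L(t+1)\}$ and $I_j=[x_j^*-h,x_j^*+h]$. Then (A1) holds. On the set in (A2) we have $|f|\le L(D+1)$, so $1\le|f-\ell|\le2L(t+1)\le\Lambda$. Finally, (P1) gives $P(X_j\in I_j)\ge2h\exp[-K\{1+(t+1)^2\}]\ge e^{-\Lambda}$. ∎

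**Lemma 2.** *For every $\ell$ there is a function $g(z)=\operatorname{Re}\sum_{l=0}^kg_le^{ilz/\Lambda}$ with $|g_l|\le2$ and $0\le g\le1$, such that*

$$
g(z)\ge3/4\ \text{ if }|z-\ell|\le1/\Lambda,\qquad g(z)\le\kappa\ \text{ if }4/\Lambda\le|z-\ell|\le\Lambda .
$$

*Proof.* Let $q(z)=\sin^2\{(z-\ell)/(2\Lambda)\}$ and $g(z)=\Pr\{\mathrm{Bin}(k,q(z))\le k\Lambda^{-4}\}$. This is a trigonometric polynomial of degree at most $k$ in $z/\Lambda$ with values in $[0,1]$, so $|g_l|\le2$. In the first range $q\le\Lambda^{-4}/4$, and Markov's inequality applies. In the second range $q\ge2\Lambda^{-4}$, and Hoeffding's inequality gives $g\le\exp(-2k\Lambda^{-8})\le\kappa$. ∎

A *box* is an event that restricts at most $b=R+s+1$ predictors to intervals. Let $\mathcal E$ be the event that

$$
\big|\mathbb P_n(Z_lI_A)-\varphi_lE(e^{ilf(X)/\Lambda}I_A)\big|\le M^{-3}\quad\text{for all boxes }A\text{ and }0\le l\le k. \tag{A3}
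$$

**Lemma 3.** *If $n\ge M^7\log p$, then $\mathbb P(\mathcal E^c)\le\exp(-n/M^7)$.*

*Proof.* We use the Vapnik–Chervonenkis inequality (Pollard, 1984, Chapter II). If functions bounded by one have at most $N$ distinct restrictions to any $n$ points, their uniform deviation exceeds $t$ with probability at most $8N\exp(-nt^2/32)$. Boxes have at most $p^b(n+1)^{2b}$ restrictions. Treating real and imaginary parts separately gives

$$
\mathbb P(\mathcal E^c)\le16(k+1)p^b(n+1)^{2b}\exp(-nM^{-6}/128).
$$

For $n\ge M^7\log p$, the logarithm of the prefactor is at most $n\Lambda^{O(1)}/M^7$. The claim follows because $M\ge e^{\Lambda^{28}}$. ∎

### A.2 Proof of Theorems 1 and 2

We show that $\widehat{\mathcal A}=\mathcal A$ on $\mathcal E$. By (A3) with $l=0$, every cell has probability in $[1/(2m),2/m]$, and each tail outside $B_j$ has probability in $[\eta/2,2\eta]$.

**Covering.** We claim that $\mathcal L(U)$ meets $\mathcal A\setminus U$ whenever $U\subsetneq\mathcal A$.

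Take $\ell$ and $I_j$ from Lemma 1 and $g$ from Lemma 2, and write $g$ for $g(f(X))$. Each $I_j$ has probability greater than $4/m$, so it contains a cell. Hence there is $C\in\mathcal C(U)$ inside $\prod_{j\in U}I_j$. By (A2),

$$
g\le\kappa+g\sum_{j\in\mathcal A\setminus U}T_j\quad\text{on }C. \tag{A4}
$$

By (C4), $|g_l/\varphi_l|\le2\exp\{K(1+\Lambda^{26})\}\le M-1$. Some $G\in\mathcal G$ therefore has coefficients within $1/M$ of $g_l/\varphi_l$. For every box $A$, (A3) gives

$$
|\mathbb P_n(GI_A)-E(gI_A)|\le(k+1)(M^{-2}+M^{-1})\le\kappa/2 .
$$

Consider the run of Step 1 with this $C$ and $G$. Since $1-T_j/2=\{1+I(X_j\in B_j)\}/2$, each $w_r$ is a convex combination of indicators of boxes, and $w_rT_j$ is a difference of two such combinations. Thus $|\mathbb P_n(Gw_rT_j)-E(gw_rT_j)|\le\kappa$ for all $r$ and $j$.

Put $a_r=E(gw_r)$. By (A4) and the choice of $j_r$,

$$
a_{r-1}\le\kappa+s\{E(gw_{r-1}T_{j_r})+2\kappa\}.
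$$

Since $a_r=a_{r-1}-E(gw_{r-1}T_{j_r})/2$, we obtain $a_r\le\{1-1/(2s)\}a_{r-1}+3\kappa/2$. Consequently,

$$
a_R\le e^{-R/(2s)}+3s\kappa\le2e^{-R/(2s)}. \tag{A5}
$$

Suppose that all $j_r$ are inactive. Since $ET_j\le4\eta$, the event $A_0=\{\sum_rT_{j_r}\le8\eta R\}$ has probability at least $1/2$, and it involves only inactive predictors. Let

$$
A=A_0\cap C\cap\{X_j\in I_j\text{ for all }j\in\mathcal A\setminus U\}.
$$

Then $Q(A)\ge(2m)^{-s}/2$, so (C3) gives $P(A)\ge(8m)^{-sK}$. On $A$ we have $g\ge3/4$ by (A1), and $w_R\ge2^{-8\eta R}\ge e^{-R/(4s)}$. Hence

$$
a_R\ge\tfrac12e^{-R/(4s)}(8m)^{-sK}.
$$

This contradicts (A5), because $R/(4s)\ge\Lambda^5/4>\log4+sK\log(8m)$. The claim follows.

By induction, $\mathcal U_t$ contains a subset of $\mathcal A$ of size $t$ for every $t\le|\mathcal A|$. Therefore $\mathcal A\in\mathcal U$.

**Pruning.** Write $H=e^{if(X)/\Lambda}$ and $V(U)=|\varphi_1|^2\sum_{C\in\mathcal C(U)}|E(HI_C)|^2/P(C)$. Then

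$$
|\varphi_1|^2-V(U)=|\varphi_1|^2\min_vE|H-v|^2,
$$

where $v$ ranges over functions constant on each member of $\mathcal C(U)$. The map $(x,y)\mapsto\min(x,y)^2/y$ on $[0,\infty)^2$ is $2$-Lipschitz in $x$ and $1$-Lipschitz in $y$. Thus (A3) yields $|\widehat V(U)-V(U)|\le3m^sM^{-3}\le\tau/4$.

First take $U=\mathcal A$. Put $t=(160Ks/\tau)^{1/a}$ and $h=\tau/\{10L(t)\}$. Call a cell of an active predictor irregular if it is longer than $h$ or not contained in $[-t,t]$. For each predictor, these cells have total probability at most

$$
Kt^{-a}+4/m+4t/(hm)\le\tau/(80s),
$$

because $\log(t/h)=O(\Lambda^2)$ and $\log m\ge\Lambda^3$. On a product of regular cells, $H$ varies by at most $\tau/10$. Taking $v=0$ on the other products gives $|\varphi_1|^2-V(\mathcal A)\le\tau/2$.

Now suppose that $\mathcal A\not\subset U$, and apply Lemma 1 to $U\cap\mathcal A$. The values of $H$ on the sets in (A1) and (A2) are at distance at least $\Lambda^{-2}$. Any number $v(X_U)$ is therefore at distance at least $\Lambda^{-2}/2$ from one of these two sets of values.

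Under $Q$, the predictors in $\mathcal A\setminus U$ are independent of $X_U$. They fall in $\prod I_j$, and also in $\prod B_j$, with probability at least $e^{-\Lambda|\mathcal A\setminus U|}$. Hence $Q(|H-v|\ge\Lambda^{-2}/2)\ge e^{-\Lambda s}$. By (C3), the same event has $P$-probability at least $e^{-2\Lambda^2}$. Since $|\varphi_1|^2\ge e^{-4K}$,

$$
|\varphi_1|^2-V(U)\ge\tfrac14e^{-4K}\Lambda^{-4}e^{-2\Lambda^2}\ge4\tau .
$$

Thus $\mathcal A$ passes the test in Step 3, and every set that passes contains $\mathcal A$. It follows that $\widehat{\mathcal A}=\mathcal A$.

**Cost.** The cells are found in $O(mnp)$ operations by linear-time selection. Each run of Step 1 costs $O\{(R+s)np+kn\}$. We have $|\mathcal G|\le(2M^2+1)^{2k+2}$ and $|\mathcal U|\le(s+1)(Rm^s|\mathcal G|)^s$, and there are at most $|\mathcal U|m^s|\mathcal G|$ runs. All these factors, and the cost of Step 3 divided by $n$, are at most $\exp(\Lambda^{O(1)})$. Together with Lemma 3, this proves both theorems. ∎

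### A.3 Proof of Propositions 1 and 2

In case (i) of Proposition 1, $P(A)\ge e^{-K/2}Q(A)\ge\{Q(A)/2\}^K$.

In case (ii) we may assume standard normal marginals. Given the inactive predictors, $X_{\mathcal A}\sim N(\mu,\Gamma)$, where $\Gamma\succeq I/K_0$ and $\det\Gamma\le1$. Hence $r=dQ/dP\le\exp(K_0\|X_{\mathcal A}-\mu\|^2/2)$. Under $Q$, the vector $X_{\mathcal A}-\mu$ is centered normal with total variance at most $2s$. For $t=1/(4K_0s)$ it follows that $E_Qr^t\le(1-2tK_0s)^{-1/2}=\sqrt2$. Hölder's inequality gives

$$
P(A)\ge Q(A)^{1+1/t}(E_Qr^t)^{-1/t}\ge\{Q(A)/2\}^{5K_0s}.
$$

For Proposition 2, take $U=\emptyset$ and population intervals $B_j$ whose tails each have probability $\eta$. Then (A1) and (C3) give $Eg\ge\frac34e^{-2\Lambda^2}$, and (A4) gives

$$
\sum_{j\in\mathcal A}\operatorname{cov}(g,T_j)\ge(1-2\eta s)Eg-\kappa>0 .
$$

Since $g=E\{\operatorname{Re}\sum_l(g_l/\varphi_l)Z_l\mid X\}$, some $T_j$ with $j\in\mathcal A$ is correlated with a bounded function of $Y$. ∎

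### A.4 Proof of Theorem 3

Let $\varrho(z)=(1+|z|)^{-a/(2d)}$. By (C1) and (C2), $E\{1/\varrho(f(X))\}\le C_1$ for a constant $C_1=C_1(d,a,K,s)$.

As $G$ ranges over bounded measurable functions, the functions $\varrho(z)\int G(y)\mathcal K(z,dy)$ form a subspace of $C_0(\mathbb R)$. Suppose that a finite signed measure $\nu$ annihilates this subspace. Then $\varrho\nu$ has total mass zero, and its positive and negative parts give the same mixture. By (G1), $\nu=0$. The subspace is therefore dense, by the Hahn–Banach and Riesz theorems.

Approximating the real and imaginary parts of $\varrho(z)e^{ilz/\Lambda}$, we obtain bounded scores $Z_l$, with $Z_0=1$, such that

$$
E\big|E(Z_l\mid X)-e^{ilf(X)/\Lambda}\big|\le M^{-3}/2
$$

for all models under consideration. The proof of Lemma 3, with constants enlarged according to the bound on the scores, shows that (A3) holds with $\varphi_l=1$ with the required probability. Lemma 1 does not involve the response, and Section A.2 uses the response only through (A3) and the bounds on $|\varphi_l|$. ∎

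### A.5 Proof of Theorem 4

In this section constants may depend on $d$, and $b=s/d$ is large. Let $A=(A_1,\ldots,A_b)$ be disjoint blocks of $d$ indices. Put $W_l=\prod_{j\in A_l}|X_j|$ and $S_l=\prod_{j\in A_l}\operatorname{sign}X_j$, so that $f=\sum_lS_lW_l$. Set

$$
\sigma^2=3^{-d}b,\qquad u=c_2b^{1/6},\qquad h=e^{-u^2},
$$

where $c_2$ is a small constant. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. We will reweight the signs so that $Y$ is almost independent of all the magnitudes.

**A local limit estimate.** For now let $X$ be uniform on the cube. Call $W$ *good* if

$$
\Big|\sum_lW_l^2-\sigma^2\Big|\le u\sqrt b\quad\text{and}\quad\int_{|\omega|>1}\exp\Big\{-\frac15\sum_l\sin^2(\omega W_l)-\frac{h^2\omega^2}2\Big\}d\omega\le\frac1b .
$$

By Hoeffding's inequality, the first condition fails with probability at most $2e^{-2u^2}$. Since $W_1$ has a density, continuity and the Riemann–Lebesgue lemma give $\inf_{|\omega|\ge1}E\sin^2(\omega W_1)>0$. The integral therefore has expectation at most $\sqrt{2\pi}\,e^{-c'b}/h$ for some $c'>0$. By Markov's inequality, $W$ is good with probability at least $1-3e^{-u^2}$.

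Let $q_W$ be the conditional density of $f+h\xi$ given $W$, where $\xi\sim N(0,1)$ is independent of $X$. We claim that for good $W$,

$$
0.8\le q_W(t)/\phi_\sigma(t)\le1.2\qquad(|t|\le u\sigma). \tag{A6}
$$

This is a saddle-point calculation. Put $\theta=t/\sigma^2$ and $\Phi(z)=e^{h^2z^2/2}\prod_l\cosh(zW_l)$. Fourier inversion gives

$$
q_W(t)=\frac1{2\pi}\int\Phi(\theta+i\omega)e^{-(\theta+i\omega)t}d\omega .
$$

For $|z|\le2u/\sigma$ we have $\log\Phi(z)=\sigma^2z^2/2+O(u^3/\sqrt b+u^4/b)$. For small $c_2$, this gives $|\Phi(z)e^{-\sigma^2z^2/2}-1|\le0.1$. At $z=\theta+i\omega$,

$$
\sigma^2z^2/2-zt=-t^2/(2\sigma^2)-\sigma^2\omega^2/2 .
$$

The range $|\omega|\le u/\sigma$ thus contributes $\phi_\sigma(t)$, with relative error at most $0.1+o(1)$.

For the remaining frequencies, use $|\cosh(x+iy)|^2=\cosh^2x-\sin^2y$ and $|\theta|\le1$ to obtain

$$
|\Phi(\theta+i\omega)|e^{-\theta t}\le1.1\,e^{-t^2/(2\sigma^2)}\exp\Big\{-\frac15\sum_l\sin^2(\omega W_l)-\frac{h^2\omega^2}{2}\Big\}.
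$$

For $u/\sigma<|\omega|\le1$, the last exponential is at most $e^{-\sigma^2\omega^2/25}$, whose integral over this range is $o(1/\sigma)$. Its integral over $|\omega|>1$ is at most $1/b=o(1/\sigma)$. This proves (A6).

**The design.** Put $\rho_W(t)=\phi_\sigma(t)/q_W(t)$ if $W$ is good and $|t|\le u\sigma$, and $\rho_W(t)=1$ otherwise. Let $N_W=\int\rho_Wq_W$. For good $W$, Hoeffding's bound on the tails of $q_W$ gives $\|\rho_Wq_W-\phi_\sigma\|_1\le4e^{-u^2/4}$, and hence $|N_W-1|\le4e^{-u^2/4}$. Give $X$ the density

$$
v_A=E_\xi\,\rho_W(f+h\xi)/N_W\in[1/2,2]
$$

relative to the uniform law. Its conditional mean given the magnitudes $|X|$ is one, so their law is unchanged. It is invariant under changing two signs within a block or one sign outside the blocks. Every $X_j$ is therefore still uniform.

Let $P_A$ be the resulting law of $(X,Y)$. Under $P_0$, let $X$ be uniform and let $Y\sim N(0,\sigma^2+1)$ be independent of $X$.

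Reweight $(X,\xi)$ jointly by $\rho_W(f+h\xi)/N_W$. Given the magnitudes, this couples $f$ under $P_A$ with a variable of density $\rho_Wq_W/N_W$, at mean distance at most $2h$. After adding $\varepsilon$, the two conditional laws differ by at most $h$ in total variation. Accounting also for $W$ that are not good, the laws of $(|X|,Y)$ under $P_A$ and $P_0$ are within total variation distance $\zeta=8e^{-u^2/4}$.

**Queries.** We follow the Fourier argument of Blum et al. (1994). Expand a query as

$$
\psi=\sum_J\psi_J(|X|,Y)\prod_{j\in J}\operatorname{sign}X_j,\qquad\sum_JE_0\psi_J^2\le1 .
$$

Let $\psi^A$ be the part of this sum in which $J$ is a nonempty union of blocks. Then $\psi_\emptyset+\psi^A$ is the $P_0$-conditional expectation of $\psi$ given $(|X|,Y,S)$. In particular, $|\psi^A|\le2$. The likelihood ratio $dP_A/dP_0$ is a function of the same variables, so $E_A\psi=E_A\psi_\emptyset+E_A\psi^A$.

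We have $|E_A\psi_\emptyset-E_0\psi|\le2\zeta$. On $\{|Y|\le u\sqrt{\sigma^2+1}\}$, the likelihood ratio is at most $2\sqrt{\sigma^2+1}\,e^{u^2/2}\le e^{u^2}$. The complement of this event has $P_A$-probability at most $2\zeta$. Hence

$$
|E_A\psi-E_0\psi|\le6\zeta+e^{u^2}\{E_0(\psi^A)^2\}^{1/2}.
$$

Now choose the blocks uniformly at random. A union of $l$ specified blocks is a uniform subset of size $ld$. The mean of $E_0(\psi^A)^2$ is therefore at most

$$
\min\Big[1,\ \max_{1\le l\le b}\binom bl\Big/\binom p{ld}\Big]\le\min\Big[1,\ \max_{1\le l\le b}\{b(s/p)^d\}^l\Big]\le\frac{s^{d+1}}{p^d}.
$$

By Markov's inequality, $E_0\psi$ is within $7\zeta\le e^{-u^2/5}$ of $E_A\psi$ for all but a fraction $e^{3u^2}/p^d$ of the choices of $A$.

Define $c_1$ by $c_1s^{1/3}=u^2/5$. Fix the internal randomness of the algorithm, and answer each of its at most $p^de^{-4u^2}$ queries by the $P_0$-expectation. These answers are valid for at least three quarters of the choices of $A$, and the resulting output does not depend on $A$. If it has at most $p/4$ elements, it contains all the blocks for at most one quarter of the choices. The average success probability is thus at most $1/2$, and the theorem follows. ∎
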